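\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bj}{\mathbf j}
\begin{document}

\title{Minimax Cutoffs for Conformal Highest Conditional Density Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformal highest conditional density sets (CHCDS) threshold a density estimate at an estimated cutoff plus a conformal adjustment. Existing theory bounds both the cutoff error and the adjustment through the rate of density estimation. We find the minimax rate for the cutoff over H\"older classes, uniformly in the covariate. When the gradient of the density does not vanish on the contour, the rate has three regimes, and it is polynomially faster than the density rate for every multivariate response. Our bounds match up to constants, logarithms included, except in the one configuration where all three regimes meet. A single density estimator attains this rate and gives CHCDS a root-$n$ adjustment. Without the gradient condition, we find the exact rate for every smoothness and dimension.
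\end{abstract}

\section{Background}

A highest density set is determined by a density and a cutoff. If the response $Y$ has conditional density $f(y\mid x)$, the cutoff for coverage $1-\alpha$ is
\[
c(x)=\inf\big[t:\pr\{f(Y\mid x)\le t\mid X=x\}\ge\alpha\big].
\]
It is usually estimated by plug-in, or by a sample quantile of fitted density values (Hyndman, 1996; Samworth and Wand, 2010; Cadre et al., 2013; Doss and Weng, 2018). CHCDS, due to Sampson and Chan (2024), adds a conformal adjustment $\hat q$ to the plug-in cutoff $\hat c(x)$. Their Theorem~2 states that a uniform density error of order $b_n$ gives a uniform cutoff error of order $b_n$, and that $\hat q=O_p(b_n+n_{cal}^{-1/2})$. Ohn (2026) has since found minimax rates for the conditional coverage and excess mass of highest density sets. Chen and Gao (2025) studied integrals over an upper contour set of a single $\beta$-smooth function, and obtained the minimax rate $n^{-\beta/(2\beta+1)}$ when $\beta$ is large enough. To our knowledge, the best possible rate for $c(x)$ has remained open.

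In this paper we determine that rate, and construct a density estimator with which CHCDS attains it. The same estimator removes $b_n$ from the bound on the adjustment. We also show that the theorem of Sampson and Chan needs a correction for densities that are not Lipschitz, and give the optimal cutoff rate in that case.

\section{Algorithm idea}

The data are independent copies of $(X,Y)\in[0,1]^d\times[0,1]^p$, with $d,p\ge1$. We write $g$ for the joint density, $g_X$ for the covariate density, and $P_x$ for the law of $Y$ given $X=x$. There are $n$ training points and $n_{cal}$ calibration points, and $0<\alpha<1$ is fixed.

Given a trained pair $(\hat f,\hat c)$, CHCDS computes the calibration scores $V_i=\hat f(Y_i\mid X_i)-\hat c(X_i)$. The adjustment $\hat q$ is their order statistic of rank $\lfloor\alpha(n_{cal}+1)\rfloor$, or $-\infty$ if this rank is zero. The prediction set is
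\[
\hat C(x)=\{y:\hat f(y\mid x)\ge\hat c(x)+\hat q\}.
\]
By exchangeability, its marginal coverage is at least $1-\alpha$ for any trained pair. We change only the training step.

For a smoothness $\beta>0$, put $A=2\beta+d+1$ and $D=2\beta+d+p$. With $\varrho_n=\log n/n$, define the bandwidths
\[
h=\varrho_n^{1/D},\qquad h_0=\varrho_n^{1/(2\beta+d)},\qquad h_1=\varrho_n^{1/A},\qquad h_2=(\varrho_n/n)^{1/(A+D)}.
\]
Then $b_n=h^\beta$ is the uniform rate of conditional density estimation, and $a_n=h_0^\beta$ is that of regression on $X$.

We first estimate the conditional $\alpha$ quantile of a pilot density. This step follows the two-stage calibration of Ohn (2026). The resulting cutoff still carries the error of the pilot. To reduce this error we estimate
\[
T_x(t)=\int g(x,y)\one\{g(x,y)\le t\}\,dy
\]
directly, and solve $T_x(t)=\alpha g_X(x)$. Finally, we reshape the pilot so that the improved cutoff is its own highest density cutoff. Algorithm~\ref{alg} lists the steps. The kernel $\mathcal K_w$ and the estimate $\hat T_x$ are defined in Section~\ref{sec:est} of the Supplementary Material.

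\begin{algorithm}
\caption{Training step for CHCDS}\label{alg}
\textbf{Input:} level $\alpha$, smoothness $\beta$, and $n$ training points\\
\textbf{Procedure:}
\begin{algorithmic}[1]
\State Form three equal folds. Compute all functions of $x$ on a grid of mesh $1/n$, and extend them from the nearest grid point. Let $t$ range over positive multiples of $1/n$
\State On fold 1, compute the kernel estimate $\tilde g$ of $g$ with bandwidth $h$. Put $\tilde f=\tilde g/\int\tilde g\,dy$
\State On fold 2, let $\hat g_X(x)$ be the average of $\mathcal K_{h_0}(x,X_i)$. Let $\tilde t(x)$ be the least $t$ for which the average of $\mathcal K_{h_0}(x,X_i)\one\{\tilde f(Y_i\mid x)\le t\}$ is at least $\alpha\hat g_X(x)$
\State On fold 3, compute the conformal adjustment $\tilde q$ of $(\tilde f,\tilde t)$. Put $\tilde c=\tilde t+\tilde q$
\State Let $\hat\tau(x)$ minimize $|\hat T_x(t)-\alpha\hat g_X(x)|$ subject to $|t-\tilde c(x)\hat g_X(x)|\le1/\log n$. Put $\hat c=\hat\tau/\hat g_X$
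\State Put $\hat f=\hat c+\lambda_+(\tilde f-\tilde c)_+-\lambda_-(\tilde f-\tilde c)_-$, choosing $\lambda_\pm(x)>0$ so that $\hat f(\cdot\mid x)$ has mass $1-\alpha$ on $\{\tilde f>\tilde c\}$ and mass $\alpha$ elsewhere
\end{algorithmic}
\textbf{Output:} the basic pair $(\tilde f,\tilde c)$ and, if $\beta>1$, the debiased pair $(\hat f,\hat c)$. A pair that is undefined, or whose density is not positive, is replaced by $(1,1)$
\end{algorithm}

\section{Theoretical Properties}

We give two upper bounds and then the matching lower bounds. The proofs are in Section~\ref{sec:proofs} of the Supplementary Material. Let $\ell=\lceil\beta\rceil-1$ and $\gamma=\min(\beta,1)$.

\begin{assumption}\label{a1}
The density $g$ is at least $1/M$. Its derivatives of orders $0,\dots,\ell$ are bounded by $M$, and those of order $\ell$ are $(\beta-\ell)$-H\"older with constant $M$.
\end{assumption}

\begin{assumption}\label{a2}
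We have $\beta>1$. Whenever $|f(y\mid x)-c(x)|\le1/M$, we have $|\nabla_yf(y\mid x)|\ge1/M$ and $y\in[1/M,1-1/M]^p$.
\end{assumption}

For $p=1$ and $\beta\le1$, Assumption~\ref{a1} is the smoothness setting of the kernel example in Sampson and Chan (2024). Assumption~\ref{a2} is the usual regular contour condition (Doss and Weng, 2018), and it allows multi-modal densities. All upper bounds are uniform over the distributions satisfying the assumptions, as $n,n_{cal}\to\infty$.

\begin{theorem}\label{t1}
Under Assumption~\ref{a1}, CHCDS with the basic pair satisfies
\[
\|\tilde c-c\|_\infty=O_p(b_n+a_n^\gamma),\qquad \hat q=O_p(n^{-\gamma/2}+n_{cal}^{-\gamma/2}).
\]
\end{theorem}

Our main result involves the rate
\begin{equation}\label{rate}
r_n=\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+d+1}}
+\Big(\frac{\sqrt{\log n}}{n}\Big)^{\frac{4\beta-2}{4\beta+2d+p+1}}
+\Big(\frac{b_n}{\log n}\Big)^{\beta}.
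\end{equation}
Its first two terms are $h_1^\beta$ and $h_2^{2\beta-1}$.

\begin{theorem}\label{t2}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. With probability tending to one, $\hat f$ is a conditional density whose highest density cutoff is exactly $\hat c$. Moreover, $\|\hat f-f\|_\infty=O_p(b_n)$, and CHCDS with the debiased pair satisfies
\begin{gather*}
\|\hat c-c\|_\infty=O_p(r_n),\qquad \hat q=O_p(n^{-1/2}+n_{cal}^{-1/2}),\\
\sup_x|P_x\{\hat C(x)\}-(1-\alpha)|=O_p(a_n+n_{cal}^{-1/2}).
\end{gather*}
If $\beta=2$ and $p=d+6$, the cutoff bound is $O_p(r_n\log n)$ instead.
\end{theorem}

\begin{theorem}\label{t3}
Let $M$ be sufficiently large, depending on $\alpha,\beta,d,p$. There is an $\epsilon>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\check c}\ \sup_g\ \pr(\|\check c-c\|_\infty\ge\epsilon\delta_n)\ge1/2,
\]
where $\check c$ ranges over all estimators based on $n$ observations, in both of the following cases:
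\begin{enumerate}
\item[(i)] $g$ ranges over Assumption~\ref{a1}, and $\delta_n=b_n+a_n^\gamma$;
\item[(ii)] $g$ ranges over Assumptions~\ref{a1} and~\ref{a2}, and $\delta_n=r_n$.
\end{enumerate}
\end{theorem}

For a scalar response, $r_n\asymp b_n$. For every $p\ge2$, the ratio $r_n/b_n$ tends to zero polynomially. The rate $r_n$ does not depend on $p$ as long as $p-1\le(\beta-1)A\min(1,2/\beta)$. For example, with $\beta=2$, $d=1$ and $p=6$, the cutoff is estimated at rate $\varrho_n^{1/3}$ and the density at rate $\varrho_n^{2/11}$. All three regimes occur. With $\beta=3$ and $d=1$, the terms of \eqref{rate} dominate for $p\le11$, for $12\le p\le65$, and for $p\ge66$, respectively.

For intuition, consider how an error in the density moves the contour. To first order, the error is averaged along the contour, so only the normal direction and the $d$ covariates matter. This gives the first term. Oscillations along the contour cancel to first order but leave a quadratic effect, which gives the second term. The position of the contour is only a $\beta$-smooth function of the level. Polynomials of degree $\log n$ approximate such a function over a range $b_n$ with error $(b_n/\log n)^\beta$, which is the third term.

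\section{Discussion}

For a multivariate response with a regular contour, the cutoff is strictly easier to estimate than the density. Theorem~\ref{t3}(i) shows that smoothness alone does not allow this gain. The smaller adjustment comes from a simple recentering. The substance of Theorem~\ref{t2} is the cutoff rate, and the fact that one density estimate delivers all the stated rates together.

The estimator is a theoretical construction. Its tuning uses $\beta$ and $M$, and we have not studied it numerically. When $\beta=2$ and $p=d+6$, a factor $\log n$ remains between our upper and lower bounds.

\newpage
\begin{center}\textbf{\Large Supplementary material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

The first section defines the estimators. The second contains the proofs and a comparison with earlier results. Throughout, $n$ is large and $m=p-1=D-A$. Constants $C$ depend only on $\alpha,\beta,d,p,M$ and fixed auxiliary functions. They do not depend on the tuning parameters $B$ and $R$ below, though constants in $O(\cdot)$ may.

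``With high probability'' means with probability at least $1-n^{-d-3}$. We use $O(n^{d+1}\log^2n)$ such events, so they hold together with probability tending to one.

\section{Conditional Density Estimation}\label{sec:est}

\subsection{Kernel estimates}

For multi-indices $|a|\le\ell$, choose smooth functions $K_a$ supported in $[-1,1]^{d+p}$ with $\int K_a(u)u^{a'}du=\one(a=a')$ for $|a'|\le\ell$. For $z=(x,y)$ and $w<1/2$, set
\[
\mathcal K_w(z,z')=w^{-d-p}\sum_{|a|\le\ell}(2z-1)^aK_a\{(z'-z)/w+2z-1\},
\]
where $2z-1$ is taken coordinatewise. As a function of $z'$, this kernel is supported in the unit cube, within distance $Cw$ of $z$. It reproduces polynomials of degree $\ell$. Its derivatives of order $j$ in $z$ are $O(w^{-d-p-j})$. We use the same symbol for its $d$-dimensional version.

Let $\hat g_w(z)$ be the average of $\mathcal K_w\{z,(X_i,Y_i)\}$ over a sample, and let $g_w=E\hat g_w$. Subtract from $g$ its Taylor polynomial at $z$. This shows that, for $|a|\le3$, $\partial^ag_w(z)$ is within $Cw^{\beta-|a|}$ of $\partial^ag(z)$ if $|a|\le\ell$, and of zero otherwise. In particular,
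\begin{equation}\label{bias}
\|g_w-g\|_\infty\le Cw^\beta,\qquad w^{|a|}\|\partial^a(g_w-g_{2w})\|_\infty\le Cw^\beta.
\end{equation}
Put $s_w=(nw^{d+p})^{-1/2}$. For $w\ge h_1$ and a sample size of order $n$, Bernstein's inequality on a polynomially fine grid gives, with high probability,
\begin{equation}\label{sup}
w^{|a|}\|\partial^a(\hat g_w-g_w)\|_\infty\le C(s_w\sqrt{\log n}+s_w^2\log n),\qquad|a|\le3.
\end{equation}

From now on we condition on a first fold for which $\tilde g$ satisfies \eqref{sup}. The right side is then at most $Cb_n$. Hence $\|\tilde g-g\|_\infty+\|\tilde f-f\|_\infty\le Cb_n$ and $\|\nabla\tilde g\|_\infty\le Ch^{\gamma-1}$. Treating distances below and above $h$ separately shows that $\tilde f$ is $\gamma$-H\"older in $y$ with constant $C$. If $\beta>1$, we also have
\begin{equation}\label{pilot}
\|\nabla(\tilde g-g)\|_\infty\le Ch^{\beta-1},\qquad\|\partial^a\tilde g\|_\infty\le Ch^{1-|a|}\quad(1\le|a|\le3).
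\end{equation}

\subsection{The debiased estimate}

The construction combines two known ideas. One is Taylor correction of a pilot, with truncation of products across resolutions (Birg\'e and Massart, 1995; Kerkyacharian and Picard, 1996; Robins et al., 2008). The other is approximation of a nonsmooth functional at logarithmic order (Lepski et al., 1999; Cai and Low, 2011).

Let $\beta>1$, let $B\ge2$ be a large constant, and put $w_j=2^{-j}h$ for $j\ge0$. Let $\sigma=w_J$ be the largest $w_j$ not exceeding $Br_n^{1/\beta}$, and put $L=b_n/\sigma$. Then
\[
h_1\le\sigma\le h,\qquad\sigma^\beta=O(r_n),\qquad L\le2B^{-1}\log n.
\]
We distinguish two cases. In \emph{Case I}, $D\le\beta A$, so $h_1\ge b_n$ and $L\le1$. In \emph{Case II}, $D>\beta A$, so $h_1/\sigma$ is polynomially small. In both cases, for each fixed $\eta>0$ and large $n$,
\begin{equation}\label{slack}
L(h_1/\sigma)^\eta\le1.
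\end{equation}

Let $H(u)=\int_{-\infty}^uH'$, where the Fourier transform of $H'$ is smooth, real, even, supported in $[-1,1]$, and equal to one near zero. Thus $H'$ integrates to one and all its other moments vanish. Fix $x$ and $t$, suppress $x$, and define
\[
\Psi(v)=vH\{(t-v)/\sigma\}.
\]
Put $e_0=g_h-\tilde g$ and $e_j=g_{w_j}-g_{w_{j-1}}$, so that $g_\sigma-\tilde g=\sum_{j=0}^Je_j$. A \emph{block} is a vector $\bj\in\{0,\dots,J\}^k$. Writing $|\bj|=\sum_ij_i$, define
\[
w_\bj=\min_iw_{j_i},\qquad Q_\bj=w_\bj^m2^{D|\bj|},\qquad U_\bj=\int\Psi^{(k)}(\tilde g)\prod_{i=1}^ke_{j_i}\,dy.
\]
The $k$th Taylor term of $\int\Psi(g_\sigma)\,dy$ about $\tilde g$ is $I_k=\sum_\bj U_\bj/k!$.

We \emph{keep} a block if $k\ne2$ and $Q_\bj\le1$, or if $k=2$ and $Q_\bj\le\log n$. Given a sample, divide it into $k$ equal parts. Form $\hat U_\bj$ by replacing each $g_w$ in the $i$th factor with $\hat g_w$ from part $i$. This estimate is unbiased. Let $\hat I_k$ be the sum of $\hat U_\bj/k!$ over the kept blocks.

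Compute $\hat I_1$ and $\hat I_2$ from fold 2. Also divide fold 2 into $R$ equal groups, and compute $\hat I_k^{(r)}$ from group $r$. With $k_n=\lceil\log n\rceil$, set
\[
\hat T_x(t)=\int\Psi(\tilde g)\,dy+\hat I_1+\hat I_2+\operatorname*{median}_{r\le R}\ \sum_{k=3}^{k_n}\hat I_k^{(r)}.
\]
In Case I we take $R=\lceil B\log n\rceil$. In Case II, $R$ is a large constant, chosen before $B$.

\section{Proofs}\label{sec:proofs}

The first lemma converts an error in probability into an error in level.

\begin{lemma}\label{l1}
Suppose Assumption~\ref{a1} holds and $\phi$ is $\gamma$-H\"older on $[0,1]^p$ with a bounded constant. Then, for $v<v'$,
\begin{equation}\label{iso}
P_x(v<\phi<v')\ge C^{-1}(v'-v)^{1/\gamma}P_x(\phi\le v)P_x(\phi\ge v').
\end{equation}
Further, let $\eta\ge0$ and $0\le\epsilon\le\min(\alpha,1-\alpha)/2$. If $P_x(f\le t+\eta)\ge\alpha-\epsilon$ and $P_x(f<t-\eta)\le\alpha+\epsilon$, then $|t-c(x)|\le\eta+C\epsilon^\gamma$.
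\end{lemma}

\begin{proof}
We may assume that $\{\phi\le v\}$ and $\{\phi\ge v'\}$ are nonempty. Their distance $s$ is at least $(v'-v)^{1/\gamma}/C$. Let $u(y)=\min[1,\mathrm{dist}(y,\{\phi\le v\})/s]$. Its gradient is at most $1/s$, and vanishes almost everywhere on both sets. Changing one coordinate at a time gives $\iint|u(y)-u(y')|\,dy\,dy'\le C\int|\nabla u|$. Since $M^{-2}\le f\le M^2$, this proves \eqref{iso}.

For the last claim, apply \eqref{iso} to $f$ on whichever of the intervals $(t+\eta,c(x))$ and $(c(x),t-\eta)$ is nonempty. That interval has probability at most $\epsilon$, and both tail probabilities are bounded below.
\end{proof}

In the next two lemmas Assumptions~\ref{a1} and~\ref{a2} hold, $x$ is fixed, and $\tau=c(x)g_X(x)$. The gradient of $g$ is uniformly continuous. Hence there are constants $\delta,w_*>0$ with the following property. Every cube of side at most $w_*$ that meets $\{y:|g-\tau|\le4\delta\}$ lies inside $(0,1)^p$, and on it some partial derivative of $g$ is bounded away from zero. By \eqref{pilot}, the same derivative of $\tilde g$ is bounded away from zero there.

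\begin{lemma}\label{l2}
After decreasing $\delta$, the function $T_x$ has $\beta$-H\"older norm at most $C$ on $[\tau-4\delta,\tau+4\delta]$, and $T_x'\ge1/C$ there. Also, $T_x(\tau)=\alpha g_X(x)$, and $c$ is Lipschitz in $x$.
\end{lemma}

\begin{proof}
Cover the band by boundedly many of the above cubes, and take a smooth partition of unity $\{\chi_i\}$. Suppose the distinguished coordinate on a cube is $y_p$, and write $y=(y',y_p)$. The map $y\mapsto(y',g)$ has an inverse $(y',t)\mapsto(y',\zeta(y',t))$ with bounded $\beta$-H\"older norm. So the image of $\chi_i\,dy$ under $g$ has the $(\beta-1)$-H\"older density $\int\chi_i(y',\zeta)|\partial_t\zeta|\,dy'$. The derivative $T_x'(t)$ is $t$ times the sum of these densities. This proves the norm bound, and continuity gives $T_x(\tau)=\alpha g_X(x)$.

For small $\delta$, both tail probabilities stay bounded below on the interval. So \eqref{iso} gives $T_x'\ge1/C$. Finally, $T_{x'}(t+C|x-x'|)\ge T_x(t)-C|x-x'|$ for all $x,x',t$. With the bound on $T_x'$, this shows that $\tau$, and hence $c$, is Lipschitz.
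\end{proof}

For $|t-\tau|\le\delta$, define a measure on $[0,1]^p$ and a sequence of weights by
\begin{gather*}
d\nu=\{1+\sigma^{-1}(1+|\tilde g-t|/\sigma)^{-2}\}\,dy,\\
\Omega_1(w)=1,\qquad\Omega_2(w)=w^{-1},\qquad\Omega_k(w)=w^{-2}\sigma^{3-k}\quad(k\ge3).
\end{gather*}

\begin{lemma}\label{l3}
Every cube of side $w\le1$ has $\nu$-measure at most $Cw^m$. For $k\ge1$ and $w\le h$, there are functions $\omega_a$, with $|\omega_a|\le C^k\Omega_k(w)$, such that for all smooth $F$,
\[
\int\Psi^{(k)}(\tilde g)F\,dy=\sum_{|a|\le2}\int\omega_a\,w^{|a|}\partial^aF\,d\nu.
\]
\end{lemma}

\begin{proof}
It suffices to prove the first claim for $w\le w_*$. If the cube misses $\{|\tilde g-t|\le2\delta\}$, the density of $\nu$ is bounded on it. Otherwise, integrate first along the distinguished coordinate. Each such line contributes at most $C$.

Fourier inversion gives $|H^{(k)}(u)|\le Ck^3(1+|u|)^{-3}$ for $k\ge1$. Hence, for bounded $v$,
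\begin{equation}\label{psi}
|\Psi^{(k)}(v)|\le C^k\sigma^{-k}(1+|v-t|/\sigma)^{-3}+C\one(k=1).
\end{equation}
In particular $|\Psi^{(k)}(\tilde g)|\le C^k\sigma^{1-k}d\nu/dy$, which settles $k=1$.

For $k\ge2$, let $\chi=\chi_0(\tilde g-t)$, where $\chi_0$ is smooth, equals one on $[-\delta,\delta]$, and vanishes outside $[-2\delta,2\delta]$. By \eqref{psi}, $|(1-\chi)\Psi^{(k)}(\tilde g)|\le C^k\sigma^{3-k}$, so this part can be included in $\omega_0$. Put $i=\min(k-1,2)$ and $\mathcal DF=-\mathrm{div}(F\nabla\tilde g/|\nabla\tilde g|^2)$, with derivatives taken in $y$. Integration by parts gives
\[
\int\Psi^{(k)}(\tilde g)\chi F\,dy=\int\Psi^{(k-i)}(\tilde g)\,\mathcal D^i(\chi F)\,dy.
\]
By \eqref{pilot}, for $|a|\le i$ the coefficient of $\partial^aF$ in $\mathcal D^i(\chi F)$ is at most $Ch^{|a|-i}\le Cw^{|a|-i}$. Since $\sigma^{1-k+i}w^{-i}=\Omega_k(w)$, the claim follows.
\end{proof}

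The last lemma records two standard devices: random signs (Ingster and Suslina, 2003) and moment matching (Lepski et al., 1999).

\begin{lemma}\label{l4}
Let $g_0$ be a density. Let the functions $\Delta_i$ have disjoint supports and zero integrals, with $|\Delta_i|\le g_0/2$ and $n\int\Delta_i^2/g_0\le v$. Consider $n$ observations from $g_0+\sum_i\theta_i\Delta_i$, with $\theta$ random.
\begin{enumerate}
\item[(a)] Suppose the $\Delta_i$ form $W$ groups of size $N$. One group is chosen uniformly and receives independent uniform signs, and all other $\theta_i$ are zero. Then the $\chi^2$ divergence of the mixture from $g_0^{\otimes n}$ is at most $W^{-1}\exp\{N\min(v,v^2)\}$.
\item[(b)] Suppose $\theta_1,\dots,\theta_N$ are drawn independently from one of two laws on $[-1,1]$ whose moments of order less than $K$ agree. If $ev/K\le1/2$, the two mixtures are within total variation $2N(ev/K)^{K/2}$.
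\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $\theta'$ be an independent copy of $\theta$. Then
\[
1+\chi^2=E\Big(1+\sum_i\theta_i\theta_i'\int\Delta_i^2/g_0\Big)^n\le1+W^{-1}(\cosh v)^N.
\]
For (b), change the law of one $\theta_i$ at a time, and condition on the others. The likelihood ratio with respect to $\theta_i=0$ is $\sum_k\theta_i^kE_k$, where $E_k$ is the $k$th elementary symmetric polynomial in the observed values of $\Delta_i/g_0$. The $E_k$ are orthogonal, with second moments at most $v^k/k!$. So each change costs at most $(\sum_{k\ge K}v^k/k!)^{1/2}\le2(ev/K)^{K/2}$ in total variation.
\end{proof}

\subsection{Proof of Theorem 1}

For every Borel set $S$, the function $x\mapsto\int_Sg(x,y)\,dy$ is $\beta$-H\"older. So, by Bernstein's inequality, each average in step 3 is within $Ca_n$ of its target with high probability. Moving $x$ to a grid point changes $P_x$ by $O(n^{-\gamma})=O(a_n)$ in total variation. Hence $V=\tilde f(Y\mid X)-\tilde t(X)$ satisfies, for all $x$,
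\begin{equation}\label{local}
P_x(V\le0)\ge\alpha-Ca_n,\qquad P_x(V\le-1/n)\le\alpha+Ca_n.
\end{equation}
Since $\|\tilde f-f\|_\infty\le Cb_n$, Lemma~\ref{l1} gives $\|\tilde t-c\|_\infty\le C(b_n+a_n^\gamma)$.

Condition on folds 1 and 2. For small $\epsilon$, let $v$ and $v'$ be the $\alpha-\epsilon$ and $\alpha+\epsilon$ quantiles of the marginal law of $V$. Then $\pr(v<V<v')\le2\epsilon$. Apply \eqref{iso} to the interval $(\max(v,0),v')$, if it is nonempty. By \eqref{local}, its lower tail has probability at least $\alpha/2$ at every $x$. Its upper tail has average probability at least $1-\alpha-\epsilon$. Averaging over $x$ shows that its length is at most $C\epsilon^\gamma$. The same argument, with the tails exchanged, applies to $(v,\min(v',-1/n))$. Therefore
\begin{equation}\label{mod}
v'-v\le C\epsilon^\gamma+1/n.
\end{equation}

Both $\tilde q$ and $\tilde q+\hat q$ are order statistics of independent copies of $V$. They can be represented as the quantile function of $V$ evaluated at uniform order statistics, which are $\alpha+O_p(n^{-1/2})$ and $\alpha+O_p(n_{cal}^{-1/2})$. So \eqref{mod} gives the bound on $\hat q$.

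Now let $\epsilon$ be a large multiple of $a_n$. Then $[v,v']$ meets $[-1/n,0]$ by \eqref{local}, and contains $\tilde q$ with probability tending to one. Hence $|\tilde q|\le Ca_n^\gamma$, which gives the bound on $\tilde c$. \qed

\subsection{Proof of Theorem 2}

In the exceptional case $\beta=2$, $p=d+6$, read $O(r_n\log n)$ for the final error $O(r_n)$.

\medskip\noindent\textbf{Claim 1.} With probability tending to one, $|\hat T_x(t)-T_x(t)|=O(r_n)$, uniformly over all grid points with $|t-\tau(x)|\le\delta$.

\medskip
We first deduce the theorem. We have $\tilde c=c+O(b_n)$ and $\hat g_X=g_X+O(a_n)$. So the search window in step 5 lies within $\delta$ of $\tau$, and contains a grid point within $1/n$ of $\tau$. Since $a_n\le r_n$, Claim 1 and Lemma~\ref{l2} give $\|\hat c-c\|_\infty=O(r_n)$.

It follows that $\hat c+\tilde f-\tilde c=f+O(b_n)$. Because $T_x$ is Lipschitz near $\tau$, we also have $P_x(\tilde f>\tilde c)=1-\alpha+O(b_n)$ and $\int(\tilde f-\tilde c)_\pm\,dy\ge1/C$. The two linear equations in step 6 therefore give $\lambda_\pm=1+O(b_n)$. Thus $\hat f=f+O(b_n)$ is a positive density, continuous in $y$. It gives mass $\alpha$ to $\{\hat f\le\hat c\}$. By continuity, it gives strictly less to $\{\hat f\le t\}$ for $t<\hat c$. So its cutoff is $\hat c$.

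Each debiased score is the basic score times a number in $[1/2,2]$. Hence $|\hat q|$ is at most twice its value for the basic pair, and Theorem~\ref{t1} applies with $\gamma=1$.

Finally, $\hat C(x)$ is an upper level set of $\tilde f$ at a level $\tilde t(x)+O(a_n+|\hat q|)$. Integrating along the distinguished coordinates shows that $\tilde f(Y\mid x)$ has a bounded density near $c(x)$ under $P_x$. The coverage bound then follows from \eqref{local}.

We now prove Claim 1, for a fixed grid point $(x,t)$.

\medskip\noindent\emph{Step 1: approximation.}
Fubini's theorem gives
\[
\int\Psi(g)\,dy=\int H'(u)T_x(t-\sigma u)\,du.
\]
By Lemma~\ref{l2} and the vanishing moments of $H'$, this is $T_x(t)+O(\sigma^\beta)$.

Next, $\|g_\sigma-g\|_\infty\le C\sigma^\beta\le\sigma$. Between $g$ and $g_\sigma$, \eqref{psi} bounds $|\Psi'|$ by $C\{1+\sigma^{-1}(1+|g-t|/\sigma)^{-2}\}$. This has a bounded integral, as in Lemma~\ref{l3}. So replacing $g$ with $g_\sigma$ costs $O(\sigma^\beta)$.

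Since $\|g_\sigma-\tilde g\|_\infty\le Cb_n$, the Taylor remainder after order $k_n$ is at most $(CL)^{k_n+1}/(k_n+1)!$. This is at most $1/n$ when $B$ is large. Hence
\[
T_x(t)=\int\Psi(\tilde g)\,dy+\sum_{k=1}^{k_n}I_k+O(r_n).
\]

\medskip\noindent\emph{Step 2: the size of a block.}
Apply Lemma~\ref{l3} with $w=w_\bj$, and then Leibniz's rule. This writes $\hat U_\bj$ as a sum of at most $Ck^2$ terms of the form
\begin{equation}\label{term}
\int\omega\prod_{i=1}^k\phi_i\,d\nu,\qquad|\omega|\le C^k\Omega_k(w_\bj),\qquad\phi_i=w_{j_i}^{|a_i|}\partial^{a_i}\hat e_{j_i}.
\end{equation}
Here $\hat e_{j_i}$ is the estimated factor and $|a_i|\le2$. The function $\omega$ is nonrandom, and the $\phi_i$ are independent. By \eqref{bias} and \eqref{sup}, $|E\phi_i|\le Cw_{j_i}^\beta$. In particular,
\[
|U_\bj|\le C^kS_\bj,\qquad S_\bj=\Omega_k(w_\bj)\prod_iw_{j_i}^\beta.
\]
Up to a nonrandom term, a factor $\phi$ at scale $w$ is an average of independent kernels. Each kernel is bounded by $Cw^{-d-p}$, and vanishes unless its observation is within $Cw$ of $(x,y)$.

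\medskip\noindent\emph{Step 3: the linear term.}
Let $\xi=\phi-E\phi$ for a factor at scale $w\in[\sigma,h]$, computed from a sample size of order $n$. Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, and put
\[
\epsilon_w=\{\log n/(nw^{d+1})\}^{1/2}=w^\beta(h_1/w)^{A/2}\le w^\beta.
\]
Integrate one kernel against $\varphi\,d\nu$, for a fixed function $\varphi$. By the cube bound in Lemma~\ref{l3}, the result is at most $Cw^{-d-1}\|\varphi\|_\infty$ in absolute value. Its second moment is at most
\[
Cw^{-d-p}\iint_{|y-y'|\le Cw}|\varphi(y)\varphi(y')|\,d\nu\,d\nu\le Cw^{-d-1}\|\varphi\|_\nu^2.
\]
So Bernstein's inequality gives, with high probability,
\begin{equation}\label{bern}
\Big|\int\varphi\xi\,d\nu\Big|\le C(\epsilon_w\|\varphi\|_\nu+\epsilon_w^2\|\varphi\|_\infty).
\end{equation}
For $k=1$ every block is kept, because $Q_\bj=(h_1/w_\bj)^A\le1$. Hence $|\hat I_1-I_1|\le C\sum_j\epsilon_{w_j}\le C\sigma^\beta$.

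\medskip\noindent\emph{Step 4: the quadratic term.}
We use Talagrand's inequality in the following form (Bousquet, 2002). Let $\xi$ be the mean of $N$ independent and identically distributed centered elements of a separable Hilbert space. Suppose their norms are at most $U$, and their variance in every unit direction is at most $v$. Then, with probability at least $1-e^{-u}$,
\[
\|\xi\|\le C\{E\|\xi\|+(vu/N)^{1/2}+Uu/N\}.
\]
Here $E\|\xi\|_\nu\le Cs_w$, $v=Cw^{-d-1}$ and $U=Cw^{m/2-d-p}$. For $u\asymp\log n$, the last term has order $s_w\epsilon_w\sqrt{\log n}\le s_w$. So, with high probability,
\begin{equation}\label{tal}
\|\phi\|_\nu\le C(w^\beta+s_w).
\end{equation}

Consider a block with scales $w\le w'$ and factors $\phi,\phi'$. Put
\[
S=w^{\beta-1}w'^\beta,\qquad Q'=Q_\bj/\log n=(h_2/w)^A(h_2/w')^D.
\]
Then $\epsilon_ws_{w'}=(ww')^\beta\sqrt{Q'}$. For a kept block $Q'\le1$, so both $\epsilon_w$ and $\epsilon_ws_{w'}$ are polynomially small.

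The error of \eqref{term} is $\int\omega\{\xi\phi'+(E\phi)\xi'\}\,d\nu$. For the first part, apply \eqref{bern} conditionally on $\phi'$, and use \eqref{sup} and \eqref{tal}. The resulting bound is
\[
Cw^{-1}\{\epsilon_w(w'^\beta+s_{w'})+\epsilon_w^2(w'^\beta+s_{w'}\sqrt{\log n}+s_{w'}^2\log n)\}
\le Cw^{-1}\epsilon_w(w'^\beta+s_{w'}).
\]
By \eqref{bern}, the second part is at most $Cw^{\beta-1}\epsilon_{w'}\le Cw^{-1}\epsilon_ww'^\beta$. Adding the omitted blocks gives
\[
|\hat I_2-I_2|\le C\sum_{\sigma\le w\le w'\le h}\{w^{-1}\epsilon_ww'^\beta+S\min(1,\sqrt{Q'})\},
\]
where both scales are dyadic. The first summands total at most $CL\epsilon_\sigma\le C\sigma^\beta$, by \eqref{slack}.

For the second summands with $w\ge h_2$, sum first over $w'\ge w$ and then over $w$. Both sums are geometric, since $\beta<D/2$ and $2\beta-1<(A+D)/2$. The total is at most $Ch_2^{2\beta-1}$.

For fixed $w<h_2$, the summands decay geometrically on both sides of $w'=h_2(h_2/w)^{A/D}$. Their sum over $w'$ is therefore at most
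\begin{equation}\label{edge}
Ch_2^{2\beta-1}(w/h_2)^{\beta m/D-1}.
\end{equation}
It remains to sum \eqref{edge} over $\sigma\le w<h_2$.
\begin{itemize}
\item If $\beta m>D$, the sum is at most $Ch_2^{2\beta-1}$.
\item If $\beta m<D$, the term $w=\sigma$ dominates. Since $h_2^{A+D}\le h^{2D}$, it is at most $C\sigma^\beta L(h_1/\sigma)^{\beta A/D}\le C\sigma^\beta$.
\item If $\beta m=D$, the sum is at most $Ch_2^{2\beta-1}\log n$. Up to logarithms, the three terms of $r_n$ are now $h^{\beta^2/(\beta-1)}$, $h^{2\beta}$ and $h^{\beta^2}$. The second is polynomially smaller than one of the others unless $\beta=2$, in which case $p=d+6$.
\end{itemize}
Thus $|\hat I_2-I_2|=O(r_n)$, with an extra factor $\log n$ only in the exceptional case.

\medskip\noindent\emph{Step 5: the higher terms.}
For $k\ge3$, each factor uses $n_k\asymp n/(Rk)$ observations. Put
\[
\Lambda_k=\max\{1,(n_kh^D)^{-1}\}\le1+CRk/\log n.
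\]
A factor at scale $w$ satisfies
\[
|\mathrm{cov}\{\phi(y),\phi(y')\}|\le C\Lambda_kw^{2\beta}(h/w)^D\{\one(|y-y'|\le Cw)+w^{d+p}\}.
\]
By independence, the covariance of the product in \eqref{term} is a sum over nonempty sets $\mathcal I\subset\{1,\dots,k\}$. Factors in $\mathcal I$ contribute their covariances, and the others contribute products of their means. Keep the last brace only for the finest scale in $\mathcal I$, and integrate using Lemma~\ref{l3}. The contribution of $\mathcal I$ to the variance is at most
\[
C^k\Lambda_k^kS_\bj^2\,\min_{i\in\mathcal I}w_{j_i}^m\prod_{i\in\mathcal I}(h/w_{j_i})^D\le C^k\Lambda_k^kS_\bj^2Q_\bj.
\]
The last inequality is immediate if $\mathcal I$ contains a finest scale of the block. Otherwise it follows from $h^m\le w_\bj^m(h/w_\bj)^D$.

Hence every block, kept or omitted, has root mean squared error at most
\[
C^k\Lambda_k^{k/2}S_\bj\min(1,Q_\bj^{1/2})\le C^k\Lambda_k^{k/2}S_\bj Q_\bj^\rho,
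\]
for any $0<\rho<\beta/D$. Now
\[
S_\bj Q_\bj^\rho=L^{k-3}b_n^3\,w_\bj^{m\rho-2}\,2^{-(\beta-D\rho)|\bj|}.
\]
Fix the position and the value of the largest entry of $\bj$, and sum the geometric series in the other entries. This gives
\[
\sum_\bj S_\bj Q_\bj^\rho\le C^kL^{k-3}\sum_{j=0}^J\Phi(w_j),\qquad\Phi(w)=w^\beta(b_n/w)^2(h_1/w)^{A\rho}.
\]

We have $\Phi(h)=h^{3\beta-2+m\rho}$. With $\mu=m/D\in[0,1)$,
\[
3\beta-2+\beta\mu>(2\beta-1)(1+\mu)\ge(2\beta-1)\frac{2D}{A+D}.
\]
Up to logarithms, $h_2^{2\beta-1}$ is $h$ raised to the last expression. So we can fix $\rho$ close enough to $\beta/D$ that $\Phi(h)/r_n$ is polynomially small, and such that $\Phi$ is a nonconstant power of $w$. The root mean squared error of $\sum_{k=3}^{k_n}\hat I_k^{(r)}$ is then at most
\begin{equation}\label{high}
\{\sigma^\beta L^2(h_1/\sigma)^{A\rho}+\Phi(h)\}\sum_{k=3}^{k_n}C^k\Lambda_k^{k/2}L^{k-3}/k!.
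\end{equation}

If each group misses its target by a given amount with probability at most $\pi_*$, the median does so with probability at most $(4\pi_*)^{R/2}$.

In Case I, $L\le1$ and $\Lambda_k\le CBk$. The series is bounded, so \eqref{high} is $O(r_n)$. Chebyshev's inequality gives $\pi_*\le1/8$ at a threshold $O(r_n)$. For large $B$, the median has error $O(r_n)$ with high probability.

In Case II, the brace in \eqref{high} is at most $n^{-\epsilon}r_n$ for large $n$, where $\epsilon>0$ depends only on $\beta,d,p$. Fix $R>2(d+4)/\epsilon$. Since $\Lambda_k\le CR$, the series is at most $CR^{3/2}\exp(C\sqrt R\,L)$. Because $L\le2B^{-1}\log n$, this is at most $n^{\epsilon/2}$ once $B$ is large. Then $\pi_*\le n^{-\epsilon}$ at the threshold $r_n$, and the same conclusion holds.

Steps 1 to 5 and a union bound prove Claim 1. \qed

\subsection{Proof of Theorem 3}

It suffices to treat each term of $\delta_n$ separately. For each we construct two priors whose mixtures are within total variation $o(1)$. Outside events of prior probability $o(1)$, their cutoff functions are separated in supremum norm by a multiple of that term. An estimator with error below half the separation yields a test between the mixtures. So its worst-case failure probability is at least $1/2-o(1)$.

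In every construction $X$ is uniform, so $g=f$. The symbol $\psi$ denotes a smooth function, in the relevant dimension, with $0\le\psi\le1$. It equals one near zero and is supported in the centered open unit cube. The constant $\kappa>0$ is small, and $x_0$ is the center of $[0,1]^d$. Disjoint bumps of width at least $w$ and height $O(w^\beta)$ have a sum with bounded $\beta$-H\"older norm.

\medskip\noindent\emph{Part (i): the term $a_n^\gamma$.}
This term matters only if $\beta<1$. Let
\begin{equation}\label{cusp}
f_0(y)\propto2+\mathrm{sign}(y_p-s)|y_p-s|^\beta,
\end{equation}
where $s\in(0,1)$ is chosen, by continuity, so that $\{y_p\le s\}$ has mass $\alpha$. Let $\Gamma(y)$ be smooth and supported away from $y_p=s$, with $\int\Gamma=0$ and $\int_{y_p\le s}\Gamma=1$.

For small $\eta$, adding $\eta\Gamma$ leaves the lower level sets near the cutoff unchanged, and adds $\eta$ to their mass. The contour therefore moves by order $|\eta|$, and the cutoff by order $|\eta|^\beta$. Take $\Delta_i=\kappa a_n\psi\{(x-x_i)/h_0\}\Gamma(y)$ in $W\asymp h_0^{-d}$ disjoint windows. Lemma~\ref{l4}(a) applies with $N=1$ and $v=C\kappa^2\log n$. The divergence tends to zero, and the separation has order $a_n^\beta$.

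\medskip\noindent\emph{Part (i): the term $b_n$.}
We use one-sided moment matching, in the spirit of Carpentier et al.\ (2021). For polynomials $P$ of degree at most $K$, Lagrange interpolation gives $P(1)=\sum_{i=0}^Kl_iP(-i/K)$. Here $|l_i|\le(2K)^K/\{i!(K-i)!\}$, so $\sum|l_i|\le(4e)^K$.

Let $\pi_0$ have weights proportional to $(l_i)_+$ at the points $-i/K$. Let $\pi_1$ have weights proportional to $(l_i)_-$ at these points and to $1$ at the point $1$. The two laws share $K$ moments, $\pi_0$ is supported in $[-1,0]$, and $\pi_1\{1\}\ge\eta_n=(4e)^{-K}$. Take $K$ to be a small multiple of $\log n$, so that $\eta_n/(h+b_n)\to\infty$.

Let $f_0\propto1+(y_p-s)_+^\beta$, with $s$ chosen so that $S=\{y_p\le s\}$ has mass $\alpha+b_n$. This $s$ stays away from $0$ and $1$. Let $c_0$ be the value of $f_0$ on $S$. For $N\asymp h^{-p}$ pairs of disjoint cubes, put
\[
\Delta_i=\kappa b_n\psi\{(x-x_0)/h\}\,[\psi\{(y-y_i)/h\}-\psi\{(y-y_i^*)/h\}].
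\]
The first cube of each pair lies in $S$, and the second in $\{y_p\ge(1+s)/2\}$. Lemma~\ref{l4}(b) applies with $v=C\kappa^2\log n$, and its bound tends to zero for small $\kappa$.

Consider $x=x_0$. Under $\pi_0$, we have $f\le c_0$ on $S$, and $S$ has mass at least $\alpha$. So $c(x_0)\le c_0$. Under $\pi_1$, with probability tending to one, at least $N\eta_n/2$ coefficients equal one. The mass of $\{f\le c_0+\kappa b_n/2\}$ is then at most $\alpha+2b_n+Ch-\eta_n/C<\alpha$. So $c(x_0)\ge c_0+\kappa b_n/2$.

\medskip\noindent\emph{Part (ii): a base density.}
Take a domain inside $(0,1)^p$ of volume below $(1-\alpha)/4$, whose smooth boundary has a flat piece with inward normal along the last axis. Take a smooth function with values in $[1/2,2]$ that is above one inside the domain, below one outside, and equal to one plus the signed distance near the boundary. Add an interior bump until the domain carries the fraction $1-\alpha$ of the integral, and normalize.

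The resulting density $f_0(y)$ satisfies both assumptions. Let $c_0$ be its cutoff. On a small cube $\mathcal Q$, in coordinates $(y',y_p)$ centered at its midpoint, $f_0=c_0+\lambda y_p$ with $\lambda>0$.

The perturbations below have bounded H\"older norms, and tend to zero along with their gradients. So the cutoffs tend uniformly to $c_0$, and both assumptions hold for a fixed large $M$. Within $\mathcal Q$, the set $\{f\le c_0\}$ has the form $\{y_p\le\zeta(y')\}$. Outside $\mathcal Q$ it is unchanged. Thus $G=P_x(f\le c_0)-\alpha$ satisfies
\begin{equation}\label{G}
G=\int_{f_0\le c_0}(f-f_0)\,dy+\int\!\!\int_0^{\zeta(y')}f\,dy_p\,dy'.
\end{equation}
By Lemma~\ref{l2}, $c_0-c(x)$ has the sign of $G$ and magnitude at least $|G|/C$.

Below, $\varphi$ is a smooth function supported in $(-1/2,1/2)$, with zero integral over each half-line. Bumps with this profile in $y_p$ do not affect the first term of \eqref{G}.

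\medskip\noindent\emph{Part (ii): the first term.}
Let $\varphi=1$ near zero, and let $\chi(y')\ge0$ be a fixed bump within the cross-section of $\mathcal Q$. If $p=1$, take $\chi=1$. In $W\asymp h_1^{-d}$ disjoint windows, put
\[
\Delta_i=\kappa h_1^\beta\psi\{(x-x_i)/h_1\}\chi(y')\varphi(y_p/h_1).
\]
Lemma~\ref{l4}(a) applies with $N=1$ and $v=C\kappa^2\log n$. At the center of the chosen window, $\zeta=\pm\kappa h_1^\beta\chi/\lambda$. So $|G|\asymp h_1^\beta$. This settles $p=1$, and we now assume $p\ge2$.

\medskip\noindent\emph{Part (ii): the second term.}
Let $\varphi(u)=1+u$ near zero. Let $\chi$ be a nonzero smooth function supported in the centered unit cube, with $\int\chi=0$. In each of $W\asymp h_2^{-d}$ windows, place $N\asymp h_2^{-m}$ disjoint bumps
\[
\kappa h_2^\beta\psi\{(x-x_j)/h_2\}\chi\{(y'-y_i')/h_2\}\varphi(y_p/h_2).
\]
Now $v=C\kappa^2nh_2^D$, so $Nv^2\le C\kappa^4n^2h_2^{A+D}=C\kappa^4\log n$. The bound in Lemma~\ref{l4}(a) tends to zero for small $\kappa$.

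At the center of the chosen window, write $s=\kappa h_2^\beta\theta_i\chi/\lambda$ on the $i$th cell. Then
\[
\zeta=-\frac{s}{1+s/h_2},\qquad\int_0^\zeta f\,dy_p=c_0\zeta+O(\zeta^2)=-c_0s+\{c_0+o(1)\}\frac{s^2}{h_2}.
\]
The linear term integrates to zero. So $G\asymp h_2^{2\beta-1}$ for every choice of signs.

\medskip\noindent\emph{Part (ii): the third term.}
We may assume $D>\beta A$, since otherwise the first term is larger. Let $K=2\lceil\log n\rceil$ and $w=\kappa b_n/K$. Define
\[
\Xi(s)=s+w^\beta\cos(\pi s/w).
\]
The map $u\mapsto u+w^{\beta-1}\cos\pi u$ has an inverse whose derivatives of each order are bounded uniformly in $n$. So the ridge
\[
\Xi^{-1}(y_p)-y_p=-w^\beta\cos\{\pi\Xi^{-1}(y_p)/w\}
\]
has $j$th derivative $O(w^{\beta-j})$, and hence bounded $\beta$-H\"older norm. Put
\[
f_1=f_0+\lambda\chi_0(y)\{\Xi^{-1}(y_p)-y_p\}+\eta_-\Gamma_-+\eta_+\Gamma_+.
\]
Here $\chi_0$ is smooth, supported in $\mathcal Q$, and equal to one on $\mathcal Q/2$. The $\Gamma_\mp$ are fixed smooth densities with compact supports outside $\mathcal Q$, contained in $\{f_0<c_0\}$ and $\{f_0>c_0\}$ respectively. We choose $\eta_-$ below, and then choose $\eta_+$ so that $\int f_1=1$.

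With $N\asymp h^{-m}$ disjoint cells in $\mathcal Q/2$, and $\varphi=1$ near zero, let
\[
f=f_1-\lambda w\,\psi\{(x-x_0)/h\}\sum_{i=1}^N\theta_i\psi\{(y'-y_i')/h\}\varphi(y_p/h).
\]
Let $\Theta+K/2$ be binomial with parameters $K$ and $1/2$. Under the two priors, the $\theta_i$ are independent copies of $\Theta$ conditioned to be even or odd. Write $E_+$ and $E_-$ for the two expectations. Since $E\{(-1)^\Theta\Theta^k\}=0$ for $k<K$, the moments of order less than $K$ agree. Apply Lemma~\ref{l4}(b) to $2\theta_i/K$, with $v=C\kappa^2\log n$. The total variation tends to zero for small $\kappa$.

Take $x=x_0$. On the $i$th cell, write $u=\psi\{(y'-y_i')/h\}$ and $s=w\theta_iu=O(b_n)$. For $|y_p|\le h/C$ we have $f=c_0+\lambda\{\Xi^{-1}(y_p)-s\}$. Hence $\zeta=\Xi(s)$ and, uniformly,
\[
\int_0^\zeta f\,dy_p=c_0s-\lambda s^2/2+c_0w^\beta\cos(\pi\theta_iu)+o(w^\beta).
\]
The polynomial part has the same mean under both priors. Since $E\cos(t\Theta)=\cos^K(t/2)$,
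\[
(E_+-E_-)\cos(\pi\theta_iu)=2E\{\cos(\pi\Theta)\cos(\pi\Theta u)\}=2\sin^K(\pi u/2).
\]
This is nonnegative, and equals two on a fixed fraction of each cell. Therefore $E_+G-E_-G\ge w^\beta/C$.

By \eqref{G}, the parameter $\eta_-$ enters $G$ additively. So we can choose $\eta_\pm=O(b_n)$ such that $E_+G=-E_-G$. Under either prior, $G$ is a constant plus $N$ independent terms of size $O(h^mb_n)$. Its standard deviation is thus $O(h^{\beta+m/2})$. Since $m>(\beta-1)A>2\beta(\beta-1)$, this is $o(w^\beta)$.

With probability tending to one, the two priors therefore place $c(x_0)$ on opposite sides of $c_0$, at a distance of at least $w^\beta/C\asymp(b_n/\log n)^\beta$. \qed

\subsection{Comparison of Theoretical Results}

Theorem 2 of Sampson and Chan (2024) concerns an arbitrary density estimate with uniform error $\eta$, whereas our upper bounds concern a constructed one. For an arbitrary estimate, Lemma~\ref{l1} gives a cutoff error $O(\eta^\gamma)$ under Assumption~\ref{a1}. This confirms their cutoff rate for Lipschitz densities.

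Continuity alone is not enough. The density \eqref{cusp}, with $p=1$ and $\beta<1$, meets their assumptions, yet the estimate $f_0+\eta\Gamma$ has a cutoff error of order $\eta^\beta$. Even with $\hat f=f_0$, the adjustment is $f_0(Y_{(k)})-f_0(s)$ with $k=\lfloor\alpha(n_{cal}+1)\rfloor$, and this has order $n_{cal}^{-\beta/2}$. The discrepancy arises because their proof treats $c(x)$ as a quantile of $Y$ rather than of $f(Y\mid x)$. By Theorem~\ref{t3}(i), no cutoff estimator attains $b_n$ over the H\"older class when $\beta D<2\beta+d$.

The first term of \eqref{rate} is the conditional, uniform counterpart of the rate in Chen and Gao (2025). The other two terms determine where that rate stops being attainable and what replaces it. Powers of a pilot error, such as $b_n^\beta$, are familiar from the theory of finitely smooth functionals (Nemirovski, 2000). Here the exact rate is smaller by the factor $(\log n)^\beta$.

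The conditional coverage rate $a_n$ is due to Ohn (2026), who proves it optimal among procedures with controlled volume. We include it in Theorem~\ref{t2} to show that improving the cutoff costs nothing in coverage.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334, 495--500.
\item Cadre, B., Pelletier, B. and Pudlo, P. (2013). Estimation of density level sets with a given probability content. \emph{J. Nonparametr. Stat.} 25, 261--272.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
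\item Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49, 272--294.
\item Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.
\item Doss, C. R. and Weng, G. (2018). Bandwidth selection for kernel density estimators of multivariate level sets and highest density regions. arXiv:1806.00731.
\item Hyndman, R. J. (1996). Computing and graphing highest density regions. \emph{Amer. Statist.} 50, 120--126.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24, 485--507.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
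\item Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lecture Notes in Mathematics} 1738. Springer.
\item Ohn, I. (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
\item Sampson, M. and Chan, K.-S. (2024). Flexible conformal highest predictive conditional density sets. arXiv:2406.18052.
\item Samworth, R. J. and Wand, M. P. (2010). Asymptotics and optimal bandwidth selection for highest density region estimation. \emph{Ann. Statist.} 38, 1767--1792.
\end{list}

\end{document}
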